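# ON THE CAPACITY OF WIDROW'S LINEAR TRAINER UNDER THE BEST ENCODING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

An organ which learns to classify stimuli has two parts: an encoding of the stimuli by vectors with $n$ components, and a trainer which adjusts $n$ weights. Its capacity is the largest number $N$ of stimuli for which it can learn at least half of the $2^N$ dichotomies. If any separating weights may be used, the capacity is about $2n$, by a theorem of Cover [3]. A particular trainer may do worse, and one may hope to make up the loss by a good encoding.

Horibe [5] studied the linear trainer of Widrow, now called the least mean squares rule. His Theorem 2 gives conditions under which the limit $m_\infty$ of the mean state classifies all stimuli correctly. They require an exact fit, and can hold for more than half of the dichotomies only if $N\le n+1$. For random codes it is familiar from statistical mechanics that least squares stores about $n$ patterns (cf. [8]). For freely designed codes we know of no earlier upper bound better than Cover's.

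We determine how far beyond the exact fit the linear trainer can go. Let the stimuli be equally probable, as in [5, §6], and let the parameters of the trainer be fixed independently of the dichotomy. Then the capacity of $m_\infty$ under the best encoding is

$$n+(1+o(1))\frac{n}{\log_2 n}.$$

Explicit binary codes learn almost all dichotomies of $n+\lfloor n/\log_2 n\rfloor$ stimuli. The main result is the converse: with $n+(1+\varepsilon)n/\log_2 n$ or more stimuli, every encoding, binary or real, fails on almost all dichotomies. When the threshold value may be chosen after seeing the dichotomy, we prove the converse under the additional requirement of a polynomially small margin.

## 2. Formulation and definitions.

We follow the notation of [5], except that the number of stimuli is $N$. A prime denotes the transpose, $\|\cdot\|$ the Euclidean norm, $e_j$ the $j$-th unit vector, and $\mathbf 1$ the vector of ones.

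DEFINITION 1. An *encoding* is a real $n\times N$ matrix $Q$ of rank $n$. Its $j$-th column $f_j$ is the code of stimulus $j$. It is *binary* if all its elements are 0 or 1. A *dichotomy* is a vector $y\in\{1,-1\}^N$.

At each time $t$ a stimulus $j$ is drawn uniformly and independently of the past, and the state changes by

$$w_{t+1}=w_t+\bigl(y_j-\alpha(w_t'f_j-\theta)\bigr)f_j .$$

We assume $0<\alpha<2/\lambda(A)$, where $\lambda(A)$ is the largest eigenvalue of $A=QQ'/N$. By Martinez's theorem [5, Theorem 1 and (6)], $E(w_t)$ converges to

$$m_\infty=\alpha^{-1}(QQ')^{-1}Q(y+\alpha\theta\mathbf 1).$$

DEFINITION 2. The dichotomy $y$ is *learned* if $m_\infty$ is a solution, that is, if $y_j(m_\infty'f_j-\theta)>0$ for every $j$.

DEFINITION 3. The *capacity* $K(n)$ is the largest $N$ for which some $Q,\alpha,\theta$ learn at least half of all dichotomies. When only binary encodings are admitted we write $K_{01}(n)$.

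A threshold which is trained along with the weights is included in this model, at the cost of one constant component in the codes.

Let $P=Q'(QQ')^{-1}Q$, an orthogonal projection of rank $n$, and call $R=I-P=[r_{ij}]$ the *residual matrix*. Then

$$\alpha(Q'm_\infty-\theta\mathbf 1)=Py+z,\qquad z=-\alpha\theta R\mathbf 1. \tag{1}$$

Thus the set of learned dichotomies is

$$\mathcal L(P,z)=\{y;\ y_j(Py+z)_j>0\text{ for all } j\}.$$

Unless another law is specified, $y$ is uniformly distributed.

The linear system behind [5, Theorem 2] requires $y$ to lie in the span of $\mathbf 1$ and the rows of $Q$. A vector in this span is determined by at most $n+1$ suitable components. That theorem therefore covers a proportion at most $2^{n+1-N}$ of the dichotomies.

## 3. A class of binary encodings.

For $b\ge3$ consider the following $b$ codes with $b-1$ components:

$$e_1,\quad e_1+e_2,\quad e_2+e_3,\quad\cdots,\quad e_{b-2}+e_{b-1},\quad e_{b-1}. \tag{2}$$

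They have rank $b-1$, and their alternating sum is zero. Hence $R=\sigma\sigma'/b$, where $\sigma'=(1,-1,1,\cdots)$, and

$$y_j(Py)_j=1-y_j\sigma_j\frac{\sigma'y}{b}.$$

This is zero if $y=\pm\sigma$, and is at least $2/b$ otherwise.

Now let $n\ge4$ and $1\le d=N-n\le n/\log_2n$. Divide the stimuli into $d$ blocks whose sizes $b_i$ differ by at most one. Encode each block by (2) on its own set of $b_i-1$ components. This uses exactly $n$ components, and $P$ is block diagonal. For $\theta=0$ the proportion of learned dichotomies is therefore $\prod_i(1-2^{1-b_i})$. Since $b_i\ge N/d-1\ge\log_2n$, this is at least $1-2d/n$. We have proved:

THEOREM 1. *Let $n\ge4$ and $n<N\le n+n/\log_2n$. There is a binary encoding, with at most two ones in each code, which for $\theta=0$ learns a proportion at least $1-2/\log_2n$ of all dichotomies.*

## 4. Regular rows of the residual matrix.

We turn to the converse. Fix $\varepsilon>0$ and put $L=\log_2N$. Consider any sequence of orthogonal projections $P$ and vectors $z$, in dimensions $N\to\infty$, such that

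$$\operatorname{tr}R=N-\operatorname{rank}P\ge(1+\varepsilon)N/L. \tag{3}$$

We shall prove that $\mathcal L=\mathcal L(P,z)$ has probability $o(1)$. Throughout, $N$ is sufficiently large. Fix $\eta\in(0,1/4)$ with $(1+\varepsilon)(1-3\eta)>1$, and put

$$\delta_0=\frac1{(1-3\eta)L},\qquad \zeta=N^{-\eta/7}.$$

We shall often use the identity $\sum_jr_{ij}^2=r_{ii}\le1$. It shows that a row or column of $R$ has at most $\tau^{-2}$ elements of modulus at least $\tau$.

For $r_{pp}>0$ put $a^p=Re_p/r_{pp}$ and $b_p=1/r_{pp}$. Then

$$a^p_p=1,\qquad \|a^p\|^2=b_p,\qquad Pa^p=0,\qquad y_p(Py)_p=1-\frac{y_p\,(a^p)'y}{b_p}. \tag{4}$$

We want $y_p(a^p)'y$ to reach the level $b_p$. In section 3 this level is exactly the largest possible value, so an estimate of the level up to a factor $1+o(1)$ would not suffice. Components of $a^p$ of modulus greater than 1 may even make the level unattainable. We first find many rows in which such components do no harm. Put

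$$U_p=\sum_{|a^p_j|\le1}(a^p_j)^2(1-|a^p_j|),\qquad V_p=\sum_{|a^p_j|>1}|a^p_j|(|a^p_j|-1).$$

DEFINITION 4. The index $p$ is *regular* if $r_{pp}\ge\delta_0$, $\max_j|a^p_j|\le2$, and $V_p\le\eta U_p/4$.

LEMMA 1. *There are $N^{1-o(1)}$ regular indices.*

Proof. Put $\kappa=L^{-1/2}$, and let $N_i$ be the number of $j$ with $r_{jj}\ge\delta_0(1+\kappa)^i$. By (3), $N_0\ge\operatorname{tr}R-N\delta_0$ is at least a constant times $N/L$. Take the least $i$ with $N_{i+1}\le N_i/L^5$. Since $r_{jj}\le1$, we have $i=O(\sqrt L\log L)$. Hence

$$N_i\ge N_0L^{-5i}=N^{1-o(1)}.$$

Put $\delta=\delta_0(1+\kappa)^i$. Call $j$ *heavy* if $r_{jj}\ge(1+\kappa)\delta$. Call $j$ and $k$, possibly equal, *neighbours* if $|r_{jk}|\ge\delta/2$. Each index has at most $4L^2$ neighbours, so only $O(L^4N_{i+1})=o(N_i)$ indices are within two steps of a heavy one.

Thus there are $N^{1-o(1)}$ indices $q$ with $r_{qq}\ge\delta$ and with no heavy index within two steps. It suffices to show that each such $q$ has a regular neighbour.

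Put $\rho_j=Re_j/\sqrt\delta$, so that $\rho_j'\rho_k=r_{jk}/\delta$. Let $p$ be any neighbour of $q$ with $r_{pp}\ge\delta$; this includes $p=q$. If $j$ is a neighbour of $p$, then $|a^p_j|\le\|\rho_j\|/\|\rho_p\|\le1+\kappa$. Otherwise $|a^p_j|<1/2$. Hence $V_p\le\kappa b_p\le\kappa/\delta$, and

$$p\text{ is regular if }\quad V_p=0\quad\text{or}\quad U_p\ge4\kappa/(\eta\delta). \tag{5}$$

Suppose that $q$ itself is not regular, and let $C=\{j;\ |a^q_j|\ge1-\sqrt\kappa\}$. By (5),

$$\sum_{j\notin C}(a^q_j)^2\le U_q/\sqrt\kappa=o(1/\delta).$$

Since $b_q=(1-o(1))/\delta$, it follows that $|C|\ge(1-o(1))/\delta$. For $j\in C$ we have $|\rho_j'\rho_q|\ge1-\sqrt\kappa$, while both vectors have squared norm at most $1+\kappa$. So, uniformly in norm,

$$\rho_j=\pm\rho_q+o(1)\qquad(j\in C). \tag{6}$$

Choose a neighbour $p$ of $q$ with $r_{pp}$ as large as possible. If $V_p=0$, it is regular. Otherwise some $k$ has $|\rho_k'\rho_p|>\|\rho_p\|^2\ge1$. This $k$ is a neighbour of $p$, hence not heavy, and therefore $\rho_k=\pm\rho_p+o(1)$. Also $\|\rho_k\|>\|\rho_p\|$, so $k$ is not a neighbour of $q$. Thus

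$$|\rho_k'\rho_q|<\tfrac12\le|\rho_p'\rho_q|,$$

which gives $|\rho_p'\rho_q|=1/2+o(1)$. By (6), $|a^p_j|=1/2+o(1)$ for all $j\in C$. Hence $U_p\ge(1/8-o(1))/\delta$, and $p$ is regular by (5). q.e.d.

For a regular $p$ we shall fix the signs $y_j$ at the large components of $a^p$ and bias them at the small ones. This division is familiar from the study of sums of random signs; see Montgomery-Smith [6]. Omitting the index $p$, put

$$\mu_j(t)=\operatorname{sgn}(a_j)\min(1,|a_j|/t).$$

The function $\|\mu(t)\|^2$ is continuous and is at most $b/t^2$, where $b\le(1-3\eta)L$. Let $t=t_p$ be the least number in $[\zeta,1]$ with

$$\|\mu(t)\|^2\le(1-2\eta)L. \tag{7}$$

Then $t\le1-\eta/2$. Write $\mu=\mu^p=\mu(t_p)$ and

$$\Gamma=\sum_{|a_j|\le1}|a_j|(|\mu_j|-|a_j|).$$

DEFINITION 5. A regular index is *of the first kind* if $\Gamma\ge\eta tL/2$, and *of the second kind* otherwise.

LEMMA 2. (a) *Let $p$ be of the first kind, and let $y$ have independent components with $E(y)=\mu^p$. Then $y_p=1$, and*

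$$\operatorname{prob}\{(a^p)'y<b_p\}\le16/(\eta^2L).$$

(b) *Let $p$ be of the second kind. There is a non-zero $\sigma\in\{0,1,-1\}^N$ with $\|P\sigma\|^2\le3\zeta L$. Its support has at most $(1-2\eta)L$ elements, and each of them satisfies $|r_{pj}|\ge1/(2L)$.*

Proof. A term of $\Gamma$ equals $|a_j|(1-|a_j|)$ if $|a_j|\ge t$, and $a_j^2(1/t-1)$ otherwise. Hence $\Gamma\ge\eta U/2\ge2V$, and

$$a'\mu-b=\Gamma-V\ge\Gamma/2.$$

(a) We have $\mu_p=1$. The mean of $a'y$ exceeds $b$ by at least $\eta tL/4$. Its variance is

$$\sum_ja_j^2(1-\mu_j^2)\le\sum_{|a_j|<t}a_j^2\le t^2\|\mu\|^2\le t^2L.$$

Chebyshev's inequality gives the assertion.

(b) If $t>\zeta$, equality holds in (7). Using $|\mu_j|\le|a_j|/t$ we then obtain

$$\eta L\le\|\mu\|^2-b\le\sum_{|a_j|\le1}2|\mu_j|(|\mu_j|-|a_j|)\le2\Gamma/t,$$

so that $p$ is of the first kind. Therefore $t=\zeta$, and both $U$ and $V$ are less than $\zeta L$.

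Put $\sigma_j=\operatorname{sgn}a_j$ if $|a_j|\ge1/2$, and $\sigma_j=0$ otherwise. A comparison term by term gives $\|a-\sigma\|^2\le2U+V\le3\zeta L$. Since $Pa=0$, this bounds $\|P\sigma\|^2$. On the support of $\sigma$ we have $|\mu_j|=1$, so (7) bounds its size. There we also have $|r_{pj}|\ge\delta_0/2\ge1/(2L)$. Finally $\sigma_p=1$. q.e.d.

## 5. Failure of learning when there are many rows of the first kind.

Each such row gives a biased law under which learning fails. We show that the average of these laws is almost uniform. The method is the truncated second moment of a likelihood ratio, standard in the theory of testing (cf. [1]).

LEMMA 3. *If $M=N^{1-o(1)}$ indices are of the first kind, then* $\operatorname{prob}(\mathcal L)=o(1)$.

Proof. Let $p,q$ range over these indices. Choose $\gamma_p=\pm1$ with $\gamma_pz_p\le0$, and let $\nu_p$ be the product law with mean $\gamma_p\mu^p$. By (4) and lemma 2(a),

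$$\nu_p(\mathcal L)=O(1/L). \tag{8}$$

The density of $\nu_p$ with respect to the uniform law is

$$\Lambda_p(y)=\prod_j(1+\gamma_p\mu^p_jy_j).$$

Under $\nu_p$ the logarithms of the factors are independent. The $j$-th has second moment $O((\mu^p_j)^2)$ and mean

$$\sum_{i\ge1}\frac{(\mu^p_j)^{2i}}{2i(2i-1)}\le(\mu^p_j)^2\ln2 .$$

This inequality is the source of the base 2 in the capacity. By (7), $\ln\Lambda_p$ has mean at most $(1-2\eta)\ln N$ and variance $O(L)$ under $\nu_p$.

Let $\tilde\Lambda_p$ equal $\Lambda_p$ where $\Lambda_p\le N^{1-\eta}$, and zero elsewhere. By Chebyshev's inequality, its expectation under the uniform law is $1-O(1/L)$. Moreover $E(\Lambda_p\Lambda_q)=\prod_j(1+\gamma_p\gamma_q\mu_j^p\mu_j^q)$, so that

$$E(\tilde\Lambda_p\tilde\Lambda_q)\le\min\bigl\{N^{1-\eta},\ \exp|(\mu^p)'\mu^q|\bigr\}. \tag{9}$$

We next bound the operator norm of the matrix with rows $\mu^p$. The matrix with rows $a^p/t_p$ consists of distinct rows of $R$, multiplied by factors at most $L/\zeta$. Its norm is therefore at most $L/\zeta$. The difference of the two matrices has elements of modulus at most $2/\zeta$, which vanish unless $|r_{pj}|\ge\zeta/L$. Each row and each column of the difference thus has at most $(L/\zeta)^2$ non-zero elements. Hence the required norm is at most $3L^2\zeta^{-3}$.

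It follows that $\sum_q((\mu^p)'\mu^q)^2\le9L^5\zeta^{-6}$ for each $p$. So at most $9L^7\zeta^{-6}=N^{6\eta/7+o(1)}$ indices $q$ have $|(\mu^p)'\mu^q|>1/L$. For $Z=M^{-1}\sum_p\tilde\Lambda_p$ we obtain from (9)

$$E(Z^2)\le e^{1/L}+N^{1-\eta/7+o(1)}/M=1+o(1).$$

Since $E(Z)=1-o(1)$, we have $E|Z-1|=o(1)$. By (8),

$$\operatorname{prob}(\mathcal L)\le M^{-1}\sum_p\nu_p(\mathcal L)+E|Z-1|=o(1).\qquad\text{q.e.d.}$$

## 6. Failure of learning when there are many rows of the second kind.

In this case the encoding contains many slightly perturbed copies of the linear relations of section 3. Those relations caused failure only through ties. We must show that no perturbation can break the ties consistently in favour of the organ.

Suppose that $N^{1-o(1)}$ indices are of the second kind. Each $j$ belongs to at most $4L^2$ of the supports in lemma 2(b), so each support meets at most $4L^3$ of them. We can therefore select $N^{1-o(1)}$ vectors $\sigma^l\in\{0,1,-1\}^N$ with disjoint non-empty supports $C_l$, called *blocks*, such that

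$$|C_l|\le(1-2\eta)L,\qquad\|P\sigma^l\|^2\le3\zeta L. \tag{10}$$

LEMMA 4. *For each $l$ there is a vector $c^l$ with the same support and signs as $\sigma^l$, and with $\sum_j|c^l_j|\le L$, for which $u^l=Pc^l$ and $D_l=\|u^l\|^2$ satisfy*

$$(u^l)'\sigma^l=D_l\le3\zeta L,\qquad\sum_{j\in C_l}(u^l_j)^2\le D_l/2. \tag{11}$$

Proof. Omit $l$, and let $B$ be the principal submatrix of $P$ on $C$. Let $c$ be the projection of $\sigma$ on the sum of the eigenspaces of $B$ with eigenvalues at most $1/2$. Then

$$u'\sigma=c'B\sigma=c'Bc=D,\qquad\|Bc\|^2\le D/2,$$

and

$$\|P\sigma\|^2=\sigma'B\sigma\ge D+\|\sigma-c\|^2/2.$$

These give (11), and also $\|\sigma-c\|<1$, so that the signs agree. Finally $\sum_j|c_j|\le\sqrt{|C|}\,\|c\|\le|C|$. q.e.d.

Put

$$F_l(y)=\sum_{j\notin C_l}u^l_jy_j+(c^l)'z.$$

Suppose that $y\in\mathcal L$ and that $y$ agrees with $\omega\sigma^l$ on $C_l$, where $\omega=\pm1$. Then $\omega(c^l)'(Py+z)>0$, that is,

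$$D_l+\omega F_l(y)>0. \tag{12}$$

Call the block $l$ *quiet* at $y$ if $|F_l(y)|<D_l$. Call it *spread* if at least $L^6$ indices $j\notin C_l$ have $|u^l_j|\ge D_l/L^2$, and *thin* otherwise. A thin block has $D_l>0$. After discarding at most half of the blocks, we may assume that all are spread or all are thin.

Fix a large integer $s$, independent of $N$, and put $h=s^6$. Divide the blocks into $h$ families of nearly equal size. We generate a dichotomy by the following *experiment*, in which all choices are independent and uniform. Choose a block $l_i$ from the $i$-th family and a sign $\omega_i$, for $i=1,\cdots,h$. Let $y$ agree with $\omega_i\sigma^{l_i}$ on $C_{l_i}$, and choose the other components at random.

The law of this $y$ has density $\prod_iZ_i$, where $Z_i$ is the average, over the $i$-th family, of

$$2^{|C_l|-1}\times(\text{the indicator that }y=\pm\sigma^l\text{ on }C_l).$$

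Under the uniform law these variables are independent, with mean 1 and variance at most $N^{1-2\eta}$. Hence the $Z_i$ are independent and have variance $o(1)$. So the law of $y$ is within $o(1)$ of the uniform law in total variation. Omitting the factor $Z_i$ gives the same conclusion, conditionally on $l_i$, for the components outside $C_{l_i}$.

LEMMA 5. *In the experiment, the probability that $y\in\mathcal L$ and that at least $h/(2s)$ of the chosen blocks are not quiet is at most $8/s$.*

Proof. Condition on the chosen blocks and on the components outside them. Put $\psi_i=0$ if $l_i$ is quiet, and $\psi_i=\operatorname{sgn}F_{l_i}$ otherwise, taking $\operatorname{sgn}0=1$ here. Let $Y=\sum_i\omega_i\psi_i$. If $y\in\mathcal L$, then by (12) $Y$ is the number of chosen blocks which are not quiet.

We use the usual bound for the influences on a monotone function [7]. The variable $\psi_i$ is a non-decreasing function of an affine form in the $\omega_k$, $k\ne i$. Let $\partial_k\psi_i$ be half the difference of its values at $\omega_k=1$ and $\omega_k=-1$. It never changes sign, and its modulus is at most 1. Therefore, for $k\ne i$,

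$$E(\omega_i\omega_k\psi_i\psi_k)=E(\partial_k\psi_i\cdot\partial_i\psi_k)\le E|\partial_k\psi_i|=|E(\omega_k\psi_i)|.$$

The inequalities of Bessel and Schwarz give $\sum_k|E(\omega_k\psi_i)|\le\sqrt h$. Hence $E(Y^2)\le2h^{3/2}$, and

$$\operatorname{prob}\{Y\ge h/(2s)\}\le8s^2/\sqrt h=8/s.\qquad\text{q.e.d.}$$

LEMMA 6. *Let $J\subset\{1,\cdots,h\}$ have $s$ elements. In the experiment, the probability that all the blocks $l_i$, $i\in J$, are quiet is $O(1/s)+o(1)$, with an absolute constant in the first term.*

Proof. (I) The case of spread blocks.

We use the following inequality of Erdős [4]. If at least $q$ coefficients of a sum of independent uniform signs have modulus at least $\tau>0$, then the sum lies in any given open interval of length $2\tau$ with probability $O(q^{-1/2})$.

A block with $D_l=0$ is never quiet. If $D_l>0$, cover $(-D_l,D_l)$ by $O(L^2)$ open intervals of length $2D_l/L^2$. Under the uniform law the block is then quiet with probability $O(L^2/L^3)=o(1)$. Since $F_l$ involves only components outside $C_l$, each chosen block is quiet with probability $o(1)$ in the experiment too.

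(II) The case of thin blocks.

Each family has $N^{1-o(1)}$ members. So, with probability $1-o(1)$, any two distinct chosen blocks $l,k$ satisfy

$$|u^l_j|<D_l/L^2\quad\text{for all }j\in C_k. \tag{13}$$

Fix such a choice, and let $T$ be the union of the chosen blocks. Since $(u^l)'u^k=(u^l)'c^k$, (13) and its counterpart with $l,k$ exchanged give

$$|(u^l)'u^k|\le\min(D_l,D_k)/L\le\|u^l\|\,\|u^k\|/L.$$

Also

$$\sum_{j\in T\setminus C_l}|u^l_j|\le hD_l/L=o(\|u^l\|). \tag{14}$$

Form the $s\times N$ matrix $W$ whose rows are the vectors $u^{l_i}/\|u^{l_i}\|$, $i\in J$, with the components in $T$ replaced by zero. By the last two estimates, distinct rows have inner product $o(1)$. By (11) and (14), each row has squared norm between $1/2-o(1)$ and 1. Thus the eigenvalues of $WW'$ lie in $[1/3,2]$.

Suppose that all $s$ blocks are quiet. Since $D_l=o(\|u^l\|)$, (14) shows that $\|Wy-x\|=o(1)$, where $x$ is the fixed vector with components $-(c^{l_i})'z/\|u^{l_i}\|$. But the components of $y$ outside $T$ are independent uniform signs, so

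$$E\|Wy-x\|^2\ge s/3+\|x\|^2,$$

$$\operatorname{Var}\|Wy-x\|^2\le2\operatorname{tr}\bigl((WW')^2\bigr)+4\|W'x\|^2\le8(s+\|x\|^2).$$

Chebyshev's inequality gives $\operatorname{prob}\{\|Wy-x\|\le1\}=O(1/s)$. q.e.d.

Divide $\{1,\cdots,h\}$ into $h/s$ sets of size $s$. If fewer than $h/(2s)$ chosen blocks are not quiet, then at least half of these sets contain only quiet blocks. By lemma 6 and Markov's inequality, this has probability $O(1/s)+o(1)$. Adding the bound of lemma 5 and returning to the uniform law, we obtain

$$\operatorname{prob}(\mathcal L)\le O(1/s)+o(1).$$

As $s$ is arbitrary, $\operatorname{prob}(\mathcal L)=o(1)$.

By lemma 1, every sequence satisfying (3) has a subsequence to which either section 5 or the present section applies. Hence the probability tends to zero uniformly in $P$ and $z$. Finally, if $N\ge n+(1+\varepsilon)n/\log_2n$ and $n$ is large, then

$$\frac{N-n}{N}\ge\frac{1+\varepsilon}{\log_2n+1+\varepsilon}\ge\frac{1+\varepsilon/2}{\log_2N},$$

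so (3) holds with $\varepsilon/2$. This proves the main result.

THEOREM 2. *Fix $\varepsilon>0$. As $N\to\infty$,*

$$\operatorname{prob}\{y_j(Py+z)_j>0\text{ for all }j\}\to0,$$

*uniformly over all vectors $z$ and all orthogonal projections $P$ of rank at most $N-(1+\varepsilon)N/\log_2N$.*

*In particular, let the stimuli be equally probable, and let $\alpha,\theta$ be independent of the dichotomy. As $n\to\infty$, the proportion of learned dichotomies tends to zero, uniformly over all $N\ge n+(1+\varepsilon)n/\log_2n$, all real encodings, and all admissible $\alpha,\theta$.*

Together with theorem 1 this determines the capacities of definition 3.

THEOREM 3. *As $n\to\infty$, both $K(n)$ and $K_{01}(n)$ equal*

$$n+(1+o(1))\frac n{\log_2n}.$$

## 7. A note on a threshold value chosen for each dichotomy.

In [5, §6] the value $\theta$ may depend on the dichotomy, and theorem 2 does not cover this. We can cover it if each response must be correct with a small margin. By (1), $z$ now ranges over the multiples $\beta g$ of $g=R\mathbf 1$. Assume (3). It suffices to treat $\beta\ge0$ and then to replace $g$ by $-g$.

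If many indices are of the first kind, choose the signs in lemma 3 so that $\gamma_pg_p\le0$. Then (8), and with it the whole proof, holds for the union of the sets $\mathcal L(P,\beta g)$, $\beta\ge0$. No margin is needed here.

If many indices are of the second kind, choose the signs of the vectors in (10) so that $(\sigma^l)'g\le0$. Choose one block $l$ uniformly, let $y$ agree with $\sigma^l$ on $C_l$, and choose the other components at random. The variance computation before lemma 5 shows again that the law of $y$ is within $o(1)$ of the uniform law. For all $\beta\ge0$,

$$\sum_{j\in C_l}y_j(Py+\beta g)_j\le\|P\sigma^l\|^2+\sum_{j\notin C_l}(P\sigma^l)_jy_j.$$

By (10) and Chebyshev's inequality, the right side is at most $L\sqrt{3\zeta L}<N^{-\eta/15}$ with probability $1-o(1)$. In that event some term on the left is less than $N^{-\eta/15}$, whatever $\beta\ge0$ is. We obtain:

THEOREM 4. *For every $\varepsilon>0$ there is a $c>0$ with the following property. Let $N\ge n+(1+\varepsilon)n/\log_2n$ stimuli be equally probable. The proportion of dichotomies $y$ for which some admissible $\alpha,\theta$ give*

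$$\alpha\,y_j(m_\infty'f_j-\theta)\ge N^{-c}\quad\text{for all }j$$

*tends to zero as $n\to\infty$, uniformly in $N$ and in the encoding.*

For $N=n+\lfloor n/\log_2n\rfloor$, the encoding of section 3 has margin at least $(2-o(1))/\log_2n$ on every dichotomy which it learns. So the bound on $N$ is sharp here too. We leave open whether the margin can be removed from theorem 4, and whether unequal probabilities of the stimuli can raise the capacity.

## 8. A note on random encodings.

For comparison, let the elements of $Q$ be independent standard normal variables. Take $\theta=0$ and $d=N-n\sim cn/\ln n$, with $c>0$ fixed. By symmetry we may suppose that $y=\mathbf 1$.

The matrix $R$ is a uniformly distributed projection of rank $d$. Hence

$$R\mathbf 1=\beta\mathbf 1+\sqrt{N\beta(1-\beta)}\;v,$$

where $v$ is a uniform unit vector orthogonal to $\mathbf 1$, and $\beta/(1-\beta)$ is a ratio of independent chi-square variables with $d$ and $n$ degrees of freedom. Learning succeeds exactly when

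$$\sqrt N\max_jv_j<\sqrt{(1-\beta)/\beta}.$$

In probability, the two sides are asymptotic to $\sqrt{2\ln n}$ and $\sqrt{(\ln n)/c}$. The probability of success thus tends to 1 if $c<1/2$, and to 0 if $c>1/2$. A related logarithmic threshold, for $n$ much larger than $N$, was found by Ardeshir, Sanford and Hsu [2].

By theorem 3 the constant for the best encoding is $\ln2$ in place of $1/2$. The binary codes of section 3 therefore increase the excess $N-n$ over that of normal codes by the factor $2\ln2=1.386\cdots$, and asymptotically no encoding increases it further.
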